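\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbf{W}_2}
\newcommand{\SW}{\mathbf{SW}}
\newcommand{\tSW}{\widetilde{\mathbf{SW}}}
\newcommand{\hSW}{\widehat{\mathbf{SW}}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\OT}{\mathbf{OT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Deterministic Approximation of $k$-Dimensional\\ Sliced-Wasserstein Distances Using Lossy Compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

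\begin{abstract}
For weakly dependent high-dimensional data, the Sliced-Wasserstein distance is known to be close to a Gaussian formula that involves only means and total variances. We determine what replaces this formula for arbitrary distributions and for slices of arbitrary dimension $k$. It is the same formula, evaluated conditionally on a message of about $k$ nats, maximized over messages and minimized over couplings. Our upper and lower bounds hold for all distributions on the unit ball and do not depend on the ambient dimension $d$. We deduce that slicing and entropic regularization measure the same thing at most scales: for all but $O(\eps^{-4}\log(1/\eps))$ dyadic values of $k$, the squared $k$-sliced distance is within $\eps$ of an explicit debiased Sinkhorn cost with regularization $1/k$. For stationary ergodic sequences we identify the limit of the distance as $k/d$ tends slowly to zero. In particular, their projections are Gaussian for all $k=o(d)$ if and only if the zero-entropy factor of the sequence explains none of its variance.
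\end{abstract}

\section{Introduction}

Optimal transport is applied to high-dimensional data mainly through two surrogates. Entropic transport penalizes the mutual information of the coupling \cite{cuturi,genevay,feydy}. The Sliced-Wasserstein distance (SW, \cite{rabin,bonneel}) averages transport costs over random projections on lines or, more generally, on $k$-dimensional subspaces \cite{lin}. Both discard part of the difference between two distributions, and one would like to know which part. For slicing, the available descriptions include inequalities with the Wasserstein distance, whose exponents deteriorate with the dimension \cite{nws}, and comparisons with Sobolev norms under density bounds \cite{park}.

Nadjahi, Durmus, Jacob, Badeau and \c{S}im\c{s}ekli \cite{nadjahi} gave an answer for weakly dependent data. Most one-dimensional projections of such data are nearly Gaussian, so SW is close to a deterministic expression in the means and total variances. They pointed out that weak dependence may be unsuitable for real data, and they proposed $k$-dimensional slices as a direction for future work. The two issues are linked. At $k=d$ the sliced distance is the Wasserstein distance, so any structure in the data becomes visible at some value of $k$. The question is which structure a $k$-dimensional slice sees.

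In this paper we show that it sees what can be said about a sample in about $k$ nats, and treats the rest as isotropic Gaussian noise. Couple the two distributions, let an adversary reveal a message carrying $R$ nats about the coupled pair, and apply the formula of \cite{nadjahi} to the conditional laws. Let $\G_R$ be the min-max value of this game. It increases from the Gaussian formula at $R=0$ to the Wasserstein distance at $R=\infty$. Theorem~\ref{thm:main} states that, for any two distributions on the unit ball, the $k$-sliced distance satisfies
\[
\G_R-C\sqrt{R/k}\;\le\;\SW_k\;\le\;\G_R+C\sqrt{k/R}\qquad(1\le k\le d,\ R\ge1).
\]
We draw two consequences. Theorem~\ref{thm:sink} approximates $\SW_k^2$ by three entropic transport problems, with an error bound that can be evaluated on the data and is small outside a bounded number of dyadic scales. Theorem~\ref{thm:erg} gives the limits of $\SW_k$ for stationary ergodic sequences, and the exact dependence condition under which the Gaussian approximation holds for every $k=o(d)$. To our knowledge, no earlier result describes the value of $\SW_k$ for general distributions as $k$ grows.

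The proof has two steps. For the upper bound, we solve a rate-distortion problem and observe that its classical optimality conditions \cite{blahut,csiszar} make the conditional laws sub-Gaussian. We choose the distortion so that they also concentrate on spheres, and a second moment argument in the manner of Reeves \cite{reeves} then shows that their projections are Gaussian. For the lower bound, we show that the conditional means attainable with $R$ nats form a set of Gaussian width $O(\sqrt R)$, which a random projection preserves when $k\gg R$.

Several ingredients have antecedents. Low-information decompositions of a measure were obtained by Eldan \cite{eldan} and by El Alaoui and Montanari \cite{eam}, with control of covariances, and by Austin \cite{austin} on product spaces. Our sets of conditional means are close to the centroid bodies studied in \cite{km}. Min-max transport costs with a subspace as the adversary are due to Paty and Cuturi \cite{paty}, and transport between the parameters of Gaussian mixtures is studied by Delon and Desolneux \cite{delon}.

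\section{Background}

We write $|\cdot|$ for the Euclidean norm, $\mathcal P_2(\R^d)$ for the probability measures with finite second moment, and $\mathcal B_d$ for those supported in the closed unit ball. Entropy $H$, relative entropy $\KL$ and mutual information $I$ are in nats. Auxiliary random variables take values in Polish spaces and may be defined on an extension of the probability space. If $X\sim\mu$ and $Y\sim\nu$, then $\mu_U,\nu_U$ are their conditional laws given $U$. The letters $C,c$ denote positive universal constants that may change from line to line.

\subsection{Optimal transport distances}

\paragraph{Sliced distances.} Let $\W^2(\mu,\nu)=\inf\E|X-Y|^2$, the infimum being over couplings of $\mu$ and $\nu$. For $1\le k\le d$, let $\Theta$ be a uniformly random $k\times d$ matrix with orthonormal rows, and let $A$ be a $k\times d$ matrix with independent $\N(0,1/k)$ entries. Define
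\[
\SW_k^2(\mu,\nu)=\frac dk\,\E\,\W^2(\Theta_\sharp\mu,\Theta_\sharp\nu),\qquad
\tSW_k^2(\mu,\nu)=\E\,\W^2(A_\sharp\mu,A_\sharp\nu).
\]
The order is always $2$, and the subscript is the dimension of the slices. Both quantities satisfy the triangle inequality, and $\SW_d=\W$. A vector with entries of order one should be divided by $\sqrt d$ before these definitions are applied. Then $\SW_1$ is the usual SW between the original vectors, and data in $[-1,1]^d$ give measures in $\mathcal B_d$.

\paragraph{The Gaussian formula.} For $X\sim\mu$, let $m_\mu=\E X$, $\sigma_\mu^2=\E|X-m_\mu|^2$ and $\N_\mu=\N(m_\mu,\sigma_\mu^2\mathbf I_d/d)$. In our normalization, the approximation of \cite{nadjahi} is
\begin{equation}\label{eq:hat}
\hSW^2(\mu,\nu)=|m_\mu-m_\nu|^2+(\sigma_\mu-\sigma_\nu)^2 .
\end{equation}

\paragraph{Entropic transport.} For $\lambda>0$, set
\[
\OT_\lambda(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\Big\{\E|X-Y|^2+\frac{I(X;Y)}\lambda\Big\},\qquad \Phi_\mu(\lambda)=\tfrac12\OT_\lambda(\mu,\mu).
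\]
If $\mu\in\mathcal B_d$, then $\Phi_\mu$ is nonincreasing with values in $[0,1]$. There is a unique continuous function $f_\mu=f_{\mu,\lambda}$, the symmetric potential, such that
\begin{equation}\label{eq:pot}
\int \exp\big\{\lambda\big(f_\mu(x)+f_\mu(x')-|x-x'|^2\big)\big\}\,d\mu(x')=1\quad\text{for all }x.
\end{equation}
The integrand is the density, with respect to $\mu\otimes\mu$, of the optimal coupling for $\OT_\lambda(\mu,\mu)$; see \cite{feydy}.

\subsection{Central limit theorems for random projections}

The Gaussian behavior of typical projections was found by Sudakov \cite{sudakov} and by Diaconis and Freedman \cite{df}. For fixed $k$ it occurs exactly when the norm concentrates and independent samples are nearly orthogonal \cite{dz}. Meckes \cite{meckes} and Reeves \cite{reeves} allow $k$ to grow. Under moment conditions on norms and inner products, \cite[Corollary 3]{reeves} bounds the mean squared Wasserstein distance from a Gaussian projection to its limit, in units of the coordinate variance, by a multiple of $d^{-1/4}+k\,d^{-2/(k+4)}$. The case $k=1$ corresponds to the rate $d^{-1/8}$ of \cite{nadjahi}. For growing $k$ the bound is $o(k)$ only if $k=o(\log d)$. Larger $k$ and faster rates are known under log-concavity \cite{klartag07,hu,klartag26}. These are results on one measure with Gaussian projections. We compare two measures whose projections may be far from Gaussian.

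\section{Approximate sliced distances based on compression}\label{sec:theory}

We first define $\G_R$ and compare it with $\SW_k$. We then derive a computable approximation and apply the results to stationary sequences. Proofs are in Appendix~\ref{app:proofs}.

\subsection{The Gaussian formula with side information}

\begin{definition}
For $X\sim\mu$, $Y\sim\nu$ and a random variable $U$, let
\[
g(X,Y\,|\,U)=\big(\E\,\hSW^2(\mu_U,\nu_U)\big)^{1/2}.
\]
For $\mu,\nu\in\mathcal P_2(\R^d)$ and $R\ge0$, define
\begin{equation}\label{eq:G}
\G_R(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\ \sup_{U:\ I(X,Y;U)\le R}\ g(X,Y\,|\,U).
\end{equation}
\end{definition}

No projection appears in \eqref{eq:G}. The next proposition collects elementary properties.

\begin{proposition}\label{prop:basic}
The following hold on $\mathcal P_2(\R^d)$.
\begin{enumerate}
\item[(i)] $\SW_k$ is nondecreasing in $k$, $\hSW\le\SW_k\le\W$, and $\SW_k(\N_\mu,\N_\nu)=\hSW(\mu,\nu)$.
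\item[(ii)] $\tSW_k\le\SW_k$. If $k\le d/4$, then $\SW_k\le2\,\tSW_k$.
\item[(iii)] If $U$ is a function of $V$, then $g(X,Y\,|\,U)\le g(X,Y\,|\,V)$.
\item[(iv)] $\G_R$ is nondecreasing in $R$ and satisfies the triangle inequality, and $\hSW=\G_0\le\G_R\le\W$.
\end{enumerate}
\end{proposition}

\subsection{Approximation for arbitrary distributions}

We start with a class of measures whose projections are Gaussian up to a large dimension.

\begin{definition}
Let $\tau>0$. A measure is \emph{$\tau$-regular} if it is the law of $a+r\xi$, where $a\in\R^d$ is fixed, $(r,\xi)$ is a random pair with $r\ge0$ and $|\xi|=1$, and for some constant $b\ge0$,
\[
\E(r-b)^2\le\tau,\qquad \PP\big(b\,|\ps\xi e|\ge t\big)\le4\exp(-t^2/\tau)\quad\text{for all }|e|=1,\ t\ge0 .
\]
\end{definition}

\begin{proposition}\label{prop:clt}
If $\mu$ is $\tau$-regular, then $\SW_k^2(\mu,\N_\mu)\le Ck\tau$ for all $1\le k\le d$.
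\end{proposition}

Regularity is a strong condition, but it can always be enforced by revealing a limited amount of information.

\begin{proposition}\label{prop:dec}
Let $(X,Y)$ be a coupling of $\mu,\nu\in\mathcal P_2(\R^d)$ with $\sigma_\mu^2+\sigma_\nu^2>0$, and let $R>0$. There is a random variable $U$ with $I(X,Y;U)\le R$ such that, almost surely, $\mu_U$ and $\nu_U$ are $\tau$-regular with $\tau=32(\sigma_\mu^2+\sigma_\nu^2)/R$.
\end{proposition}

These two propositions give the upper bound in our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all $1\le k\le d$, $R\ge1$ and $\mu,\nu\in\mathcal B_d$,
\begin{equation}\label{eq:main}
\G_R(\mu,\nu)-C\sqrt{R/k}\ \le\ \tSW_k(\mu,\nu)\ \le\ \SW_k(\mu,\nu)\ \le\ \G_R(\mu,\nu)+C\sqrt{k/R}.
\end{equation}
The last inequality holds for all $\mu,\nu\in\mathcal P_2(\R^d)$ if $C$ is multiplied by $(\sigma_\mu^2+\sigma_\nu^2)^{1/2}$.
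\end{theorem}

Thus, whenever $\eps^2k\ge1$,
\[
\G_{\eps^2k}-C\eps\le\SW_k\le\G_{k/\eps^2}+C\eps .
\]
The value of the distance is recovered with no multiplicative loss. What is lost is a factor in the index, which depends on the accuracy alone. Taking $k=d$ shows that $\G_R\to\W$ as $R\to\infty$. The error $\sqrt{R/k}$ has the optimal order (Proposition~\ref{prop:ex}).

\subsection{A computable approximation}

The min-max problem \eqref{eq:G} can be solved when each sample splits into a part that costs much less than $k$ nats to describe and a remainder about which much more than $k$ nats say little.

\begin{definition}
A \emph{summary} of $X\sim\mu\in\mathcal B_d$ is a random variable $T$, together with a center $M=M(T)$ in the unit ball and a radius $\rho=\rho(T)\in[0,2]$. For $R\ge I(X;T)$, its \emph{defect} $\eta_R(T)\ge0$ is given by
\[
\eta_R(T)^2=\E\big(|X-M|-\rho\big)^2+\sup_V\,\E\big|\E[X\,|\,V]-M\big|^2 ,
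\]
where $V$ ranges over the random variables that determine $T$ and satisfy $I(X;V)\le R$.
\end{definition}

When the defects are small, $\SW_k$ is the Wasserstein distance between the summaries. It is not necessary to find them, because entropic transport does so implicitly. With the potentials of \eqref{eq:pot}, which are nonnegative by Lemma~\ref{lem:self}, define
\begin{equation}\label{eq:S}
\Sk_\lambda(\mu,\nu)=\inf_{X\sim\mu,\,Y\sim\nu}\Big\{\E\Big[|X-Y|^2-2\sqrt{f_{\mu,\lambda}(X)\,f_{\nu,\lambda}(Y)}\Big]+\frac{I(X;Y)}\lambda\Big\}.
\end{equation}
Replacing $2\sqrt{f_\mu f_\nu}$ by $f_\mu+f_\nu$ gives the Sinkhorn divergence \cite{genevay,feydy}. So \eqref{eq:S} debiases with a geometric mean in place of an arithmetic one. For empirical measures on $n$ points it requires three runs of Sinkhorn's algorithm on $n\times n$ matrices.

\begin{proposition}\label{prop:sum}
Let $\mu,\nu\in\mathcal B_d$, $1\le R_0\le k\le d$ and $R\ge14k$. Let $(T,M,\rho)$ and $(T',M',\rho')$ be summaries of $X\sim\mu$ and $Y\sim\nu$ with $I(X;T)\le R_0$ and $I(Y;T')\le R_0$. Put $\eta=\eta_R(T)+\eta_R(T')$ and $\Lambda=\W\big(\law(M,\rho),\law(M',\rho')\big)$, computed in $\R^{d+1}$. Then
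\begin{align}
|\SW_k(\mu,\nu)-\Lambda|&\le C\big(\sqrt{R_0/k}+\sqrt{k/R}+\eta\big),\label{eq:suma}\\
|\Sk_k(\mu,\nu)-\Lambda^2|&\le C\,(R_0/k+\eta)^{1/2}.\label{eq:sumb}
\end{align}
\end{proposition}

Good summaries exist wherever $\Phi_\mu$ is nearly flat on a logarithmic scale, and a bounded monotone function is nearly flat at most scales. For $L\ge1$, write $\Delta_\mu(k,L)=\Phi_\mu(k/L)-\Phi_\mu(kL)$.

\begin{theorem}\label{thm:sink}
For all $1\le k\le d$, $L\ge1$ and $\mu,\nu\in\mathcal B_d$,
\begin{equation}\label{eq:sink}
\big|\SW_k^2(\mu,\nu)-\Sk_k(\mu,\nu)\big|\le C\Big(L^{-1/6}+\sqrt{\frac{\log(2k+1)}k}+\Delta_\mu(k,L)^{1/4}+\Delta_\nu(k,L)^{1/4}\Big).
\end{equation}
Consequently, for $0<\eps\le1/2$, the left side exceeds $\eps$ for at most $C\eps^{-4}\log(1/\eps)$ powers of two $k\le d$.
\end{theorem}

The bound on the number of exceptional scales does not depend on $d$, $\mu$ or $\nu$. At a given scale, the quantities $\Delta_\mu$ and $\Delta_\nu$ are found by solving two further entropic problems for each measure.

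\subsection{Error analysis for stationary sequences}

Let $(X_t)_{t\in\mathbb Z}$ and $(Y_t)_{t\in\mathbb Z}$ be strictly stationary ergodic real sequences with finite variance. Let $\mu_d,\nu_d$ be the laws of $X_{1:d}/\sqrt d$ and $Y_{1:d}/\sqrt d$, where $X_{1:d}=(X_1,\dots,X_d)$. The path space of each sequence carries two classical shift-invariant $\sigma$-fields \cite{glasner}. The \emph{Kronecker} field $\mathcal K$ is generated by the eigenfunctions of the shift. The \emph{Pinsker} field $\Pi$ is the largest one on which the shift has zero entropy.

For $\mathcal F\in\{\mathcal K,\Pi\}$, let $M_t=\E[X_t\,|\,\mathcal F]$ and $s=(\E(X_0-M_0)^2)^{1/2}$. Define $M'_t$ and $s'$ from $(Y_t)$ in the same way, and let $\Lambda_{\mathcal F}\ge0$ be given by
\begin{equation}\label{eq:Lam}
\Lambda_{\mathcal F}^2=\lim_{d\to\infty}\frac1d\,\W^2\big(\law(M_{1:d}),\law(M'_{1:d})\big)+(s-s')^2 .
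\end{equation}
The limit exists by superadditivity, and is the quadratic version of Ornstein's distance \cite{gns}. Formula \eqref{eq:Lam} is \eqref{eq:hat} with the means replaced by the conditional means given $\mathcal F$.

\begin{theorem}\label{thm:erg}
For any two such sequences,
\begin{align}
\lim_{k\to\infty}\ \limsup_{d\to\infty}\ \big|\SW_k(\mu_d,\nu_d)-\Lambda_{\mathcal K}\big|&=0,\label{eq:kron}\\
\lim_{\alpha\downarrow0}\ \limsup_{d\to\infty}\ \big|\SW_{\lceil\alpha d\rceil}(\mu_d,\nu_d)-\Lambda_{\Pi}\big|&=0.\label{eq:pin}
\end{align}
Moreover, $\SW_{k_d}(\mu_d,\N_{\mu_d})\to0$ for every sequence $k_d=o(d)$ if and only if $\E[X_0\,|\,\Pi]$ is constant. If both sequences satisfy this condition, then $\SW_{k_d}(\mu_d,\nu_d)-\hSW(\mu_d,\nu_d)\to0$ for every $k_d=o(d)$.
\end{theorem}

The field $\Pi$ is trivial for every stationary function of an i.i.d.\ sequence. Hence the Gaussian formula is valid for all $k=o(d)$ for the Bernoulli shifts and stationary autoregressions considered in \cite{nadjahi}, provided only that their variance is finite.

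\section{Examples}

\paragraph{Weak dependence does not suffice for large slices.} Let $U_1,U_2$ be independent and uniform on $[0,1]$, let $\theta$ be irrational, and put
\[
X_t=\sqrt2\cos\big(2\pi(U_1+tU_2+t^2\theta)\big).
\]
These variables are bounded, centered and pairwise independent, so they are fourth-order weakly dependent in the sense of \cite{nadjahi}. The sequence is a factor of the skew shift $(u_1,u_2)\mapsto(u_1+u_2+\theta,u_2+2\theta)$ of the torus, which is ergodic and has zero entropy. Hence $\E[X_0\,|\,\Pi]=X_0$. Since the $X_t$ are uncorrelated, $\E[X_0\,|\,\mathcal K]=0$. If $(Y_t)$ is i.i.d.\ standard Gaussian, then $\Lambda_{\mathcal K}=0$ and $\Lambda_\Pi=\sqrt2$. Slices of fixed dimension see no difference between the two sequences, whereas slices of dimension $\alpha d$ find them as far apart as their variances allow.

\paragraph{A critical scale.} Let $n=\lceil2.5^k\rceil$ and $d\ge n+2$. Let $\mu$ be the law of $(e_J+\omega')/\sqrt2$, where $J$ is uniform on $\{1,\dots,n\}$ and $\omega'$ is independent and uniform on the unit sphere of the last $d-n$ coordinates. Let $\nu$ be uniform on the unit sphere of $\R^d$. Here the only hidden structure, the label $J$, costs about $0.92\,k$ nats.

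\begin{proposition}\label{prop:ex}
For all sufficiently large $k$ and all $1\le R\le k$, these measures satisfy
\[
\liminf_{d\to\infty}\,(\G_R-\SW_k)\ge\tfrac12\sqrt{R/k},\qquad \liminf_{d\to\infty}\,(\Sk_k-\SW_k^2)\ge0.04 .
\]
\end{proposition}

So the first error term in Theorem~\ref{thm:main} cannot be improved, and exceptional scales do occur in Theorem~\ref{thm:sink}.

\section{Conclusion}

The Gaussian approximation of SW is the case $R=0$ of a formula that describes slices of every dimension for all bounded distributions. The dimension of the slices plays the role of an information budget, and at most scales it also plays the role of an inverse entropic regularization. Since no constant depends on $d$, the results apply equally to nonlinear slices $x\mapsto\Theta\varphi(x)$, for any finite-dimensional feature map $\varphi$ with values in the unit ball.

Some limitations remain. At the exceptional scales we bracket $\SW_k$ but do not determine it. We do not know whether the error $\sqrt{k/R}$ in \eqref{eq:main} or the exponents in \eqref{eq:sink} are optimal. Finally, Theorem~\ref{thm:sink} concerns large $k$, and we make no claim that \eqref{eq:S} is faster than Monte Carlo in practice.

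\appendix

\section{Known results used in the proofs}

Let $\gamma_k=\N(0,\mathbf I_k)$, and let $\Gamma=\sqrt k\,A$, a standard Gaussian $k\times d$ matrix.

\paragraph{(A1) Entropy inequality.} For probability measures $\pi,\mu$ and bounded $h$, $\int h\,d\pi\le\KL(\pi\|\mu)+\log\int e^h\,d\mu$. In particular, if a bounded vector $N$ satisfies $\E e^{\ps wN}\le e^{\tau|w|^2/2}$ for all $w$, then $\E|\E[N\,|\,V]|^2\le2\tau I(N;V)$ for every $V$.

\paragraph{(A2) Talagrand's inequality \cite{talagrand}.} $\W^2(\pi,\gamma_k)\le2\,\KL(\pi\|\gamma_k)$.

\paragraph{(A3) Gaussian matrices.} The smallest singular value of $\Gamma$ has mean at least $\sqrt d-\sqrt k$ \cite[Theorem II.13]{ds}. For a unit vector $e$, $\E\exp\{c(|\Gamma e|-\sqrt k)^2\}\le2$ \cite[Theorem 3.1.1]{vershynin}. For bounded $K\subset\R^d$ and $\zeta\sim\gamma_d$, the matrix deviation inequality \cite[Theorem 9.1.1]{vershynin} gives
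\[
\E\sup_{v\in K}\big||\Gamma v|-\sqrt k\,|v|\big|\le C\,\E\sup_{v\in K}|\ps\zeta v| .
\]

\paragraph{(A4) Ergodic theory \cite{glasner}.} Let $h_0$ be a function on the path space of a stationary ergodic sequence, and let $h_t$ be its shifts. If $h_0$ takes finitely many values, then $\bigcap_{\ell}\sigma(h_t:t\le-\ell)\subset\Pi$ up to null sets. If it is also $\Pi$-measurable, then $H(h_{1:d})=o(d)$. The space $L^2(\mathcal K)$ is the closed span of the eigenfunctions, which can be taken of modulus one. If a real $h_0\in L^2$ is orthogonal to this space, then $d^{-1}\sum_{t=0}^{d-1}(\E h_0h_t)^2\to0$.

\section{Postponed proofs}\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:basic}}

(i) Let $k<k'$. If a coupling is optimal for a $k'$-dimensional projection, its mean cost on a random set of $k$ rows is $k/k'$ times its total cost. This proves monotonicity, and $\SW_k\le\SW_d=\W$ follows. In any dimension, centering and the triangle inequality in $L^2$ give a simple form of Gelbrich's bound \cite{gelbrich}:
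\begin{equation}\label{eq:gel}
\E|X-Y|^2\ge|m_\mu-m_\nu|^2+(\sigma_\mu-\sigma_\nu)^2 .
\end{equation}
Apply it to $\Theta_\sharp\mu$ and $\Theta_\sharp\nu$. Since $\E|\Theta v|^2=(k/d)|v|^2$, the triangle inequality in $L^2$ of the law of $\Theta$ gives $\hSW\le\SW_k$. For $\N_\mu$ and $\N_\nu$, the affine coupling attains \eqref{eq:gel}.

(ii) Write $A=(AA^\top)^{1/2}\Theta$, where $\Theta$ is uniform and independent of $AA^\top$. Use a coupling that is optimal for $\Theta$, and $\E AA^\top=(d/k)\mathbf I_k$, to get $\tSW_k\le\SW_k$. Conversely, $\W(A_\sharp\mu,A_\sharp\nu)\ge s_{\min}(A)\,\W(\Theta_\sharp\mu,\Theta_\sharp\nu)$. By (A3), $\E s_{\min}(A)\ge\frac12\sqrt{d/k}$ when $k\le d/4$.

(iii) By conditioning, we may assume that $U$ is constant. The vectors $(m_{\mu_V}-m_\mu,\sigma_{\mu_V})$ and $(m_{\nu_V}-m_\nu,\sigma_{\nu_V})$ have $L^2$ norms $\sigma_\mu$ and $\sigma_\nu$. Their squared $L^2$ distance is $g(X,Y|V)^2-|m_\mu-m_\nu|^2$, which is therefore at least $(\sigma_\mu-\sigma_\nu)^2$.

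(iv) Monotonicity and $\G_0=\hSW$ are clear. Applying \eqref{eq:gel} conditionally on $U$ gives $\G_R\le\W$. For the triangle inequality, glue two couplings into $(X,Y,W)$. Given $U$ with $I(X,W;U)\le R$, realize it independently of $Y$ given $(X,W)$. Then $I(X,Y;U)$ and $I(Y,W;U)$ are at most $R$, and $g(X,W|U)\le g(X,Y|U)+g(Y,W|U)$. \qed

\subsection{Proof of Proposition~\ref{prop:clt}}

For a random unit vector $\xi$ independent of $\Gamma$, write $\mathcal E(\xi)^2=\E\,\W^2(\Gamma_\sharp\law(\xi),\gamma_k)$.

\begin{lemma}\label{lem:clt}
Let $q=\ps\xi{\xi'}$, where $\xi'$ is an independent copy of $\xi$. For $0<\beta<1$,
\begin{equation}\label{eq:second}
\mathcal E(\xi)\le\sqrt{2k(1-\beta)}+\big(2\log\E(1-\beta q)^{-k}\big)^{1/2}.
\end{equation}
If $\PP(|\ps\xi e|\ge t)\le4\exp(-Dt^2)$ for all unit $e$ and all $t\ge0$, then $\mathcal E(\xi)^2\le Ck^2/D$.
\end{lemma}

\begin{proof}
Let $\zeta\sim\gamma_k$ be independent of $(\Gamma,\xi)$. The vector $\sqrt\beta\,\Gamma\xi+\sqrt{1-\beta}\,\zeta$ is at mean squared distance $2k(1-\sqrt\beta)\le2k(1-\beta)$ from $\Gamma\xi$. Let $p_\Gamma$ be its density with respect to $\gamma_k$, given $\Gamma$. By (A2) and Jensen's inequality,
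\[
\E\,\W^2(p_\Gamma\gamma_k,\gamma_k)\le2\log\E\int p_\Gamma^2\,d\gamma_k .
\]
Let $h_j$ be the orthonormal Hermite polynomials. By Mehler's formula, $\N(\sqrt\beta u,1-\beta)$ has density $\sum_j\beta^{j/2}h_j(u)h_j(\cdot)$ with respect to $\gamma_1$. Two such densities have inner product $\sum_j\beta^jh_j(u)h_j(u')$. When $u,u'$ are standard Gaussians with correlation $q$, its mean is $\sum_j(\beta q)^j$. The rows of $\Gamma$ are independent, so $\E\int p_\Gamma^2\,d\gamma_k=\E(1-\beta q)^{-k}$. This proves \eqref{eq:second}.

We always have $\mathcal E(\xi)^2\le2k$, so for the second claim we may assume $D\ge32k$. Put $\beta=1-k/D$ and $x=k^2/D$. Conditioning on $\xi'$ gives $\PP(|q|\ge t)\le4e^{-Dt^2}$. Also
\[
0\le\E q=|\E\xi|^2\le\sup_{|e|=1}\E\ps\xi e^2\le4/D .
\]
For $|q|\le1/2$, Taylor's formula and the inequality $2k|q|\le2x+Dq^2/2$ give
\[
(1-\beta q)^{-k}-1-k\beta q\le4k^2q^2e^{2k|q|}\le4x\,e^{2x}\,(Dq^2)\,e^{Dq^2/2}.
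\]
The right side has mean at most $Cxe^{2x}$. For $|q|>1/2$, the left side is at most $(D/k)^k+k\le2e^{D/8}$, and this event has probability at most $4e^{-D/4}$. Its contribution is at most $8e^{-D/8}\le64x$. Hence $\E(1-\beta q)^{-k}\le1+Cxe^{2x}\le e^{(C+2)x}$. Since $k(1-\beta)=x$, \eqref{eq:second} concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clt}]
The tail bound gives $b^2\,\E\ps\xi e^2\le4\tau$ for every unit $e$. Therefore $b^2\le4\tau d$ and $b|\E\xi|\le2\sqrt\tau$. Let $\omega$ be uniform on the unit sphere, and put
\[
\mu_1=\law(a+b\xi),\qquad\mu_2=\law(a+b\omega),\qquad\mu_3=\N(a,b^2\mathbf I_d/d).
\]
Radial couplings give $\W^2(\mu,\mu_1)\le\tau$ and $\W^2(\mu_2,\mu_3)\le2b^2/d\le8\tau$. Next, $|m_\mu-a|\le3\sqrt\tau$ and
\[
|\sigma_\mu-b|\le|m_\mu-a|+|(\E r^2)^{1/2}-b|\le4\sqrt\tau,
\]
so $\W(\mu_3,\N_\mu)\le5\sqrt\tau$. As $\SW_k\le\W$, it remains to bound $\SW_k(\mu_1,\mu_2)$, and we may assume $b>0$.

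If $k>d/4$, then $\SW_k^2(\mu_1,\mu_2)\le4b^2\le64k\tau$. Otherwise, apply Lemma~\ref{lem:clt} to $\xi$ with $D=b^2/\tau$, and to $\omega$ with $D=d/2$, as the standard bound on spherical caps permits. By Proposition~\ref{prop:basic}(ii),
\[
\SW_k(\mu_1,\mu_2)\le\frac{2b}{\sqrt k}\big(\mathcal E(\xi)+\mathcal E(\omega)\big)\le C\sqrt k\,\big(\sqrt\tau+b/\sqrt d\big)\le C\sqrt{k\tau}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:dec}}

Let $\pi$ be the law of $W=(X,Y)$ and put $\lambda=R/(2\sigma_\mu^2+2\sigma_\nu^2)$. For $w=(x,y)$ and $u=(a,b,a',b')\in(\R^d\times\R)^2$, define the distortion
\[
\psi(w,u)=\phi(x;a,b)+\phi(y;a',b'),\qquad\phi(x;a,b)=|x-a|^2+(|x-a|-b)^2 .
\]

\paragraph{Construction of $U$.} For a sub-probability measure $Q$ on $(\R^d\times\R)^2$, let
\[
P_Q(w)=\int e^{-\lambda\psi(w,u)}\,dQ(u),\qquad F(Q)=-\E\log P_Q(W)\in[0,\infty].
\]
The Dirac mass at $(m_\mu,0,m_\nu,0)$ has $F=R$. For each $w$, the function $u\mapsto e^{-\lambda\psi(w,u)}$ is continuous and vanishes at infinity. By vague compactness and Fatou's lemma, $F$ has a minimizer $Q$. It is a probability measure, since otherwise normalizing it would decrease $F$.

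For any $u$, comparing $Q$ with $(1-t)Q+t\delta_u$ gives
\[
\E\Big[t^{-1}\log\Big(1+t\Big(\frac{e^{-\lambda\psi(W,u)}}{P_Q(W)}-1\Big)\Big)\Big]\le0,\qquad0<t\le\tfrac12 .
\]
The integrand is bounded below and increases as $t\downarrow0$. Hence
\[
h(u):=\E\big[e^{-\lambda\psi(W,u)}/P_Q(W)\big]\le1\quad\text{for every }u .
\]
Since $\int h\,dQ=1$, we have $h=1$ $Q$-almost everywhere. Give $(W,U)$ the density $e^{-\lambda\psi}/P_Q$ with respect to $\pi\otimes Q$. Its marginals are $\pi$ and $Q$, and
\[
I(W;U)=\E[-\lambda\psi(W,U)-\log P_Q(W)]\le F(Q)\le R .
\]
For $Q$-almost every $u$, and then for all $\tilde u$,
\begin{equation}\label{eq:kkt}
\E\big[\exp\{\lambda(\psi(W,u)-\psi(W,\tilde u))\}\,\big|\,U=u\big]=h(\tilde u)\le1 .
\end{equation}

\paragraph{Regularity.} Fix such a $u=(a,b,a',b')$ and work under the conditional law. Write $X=a+r\xi$ with $r=|X-a|$, taking for $\xi$ a fixed unit vector when $r=0$. Replacing $b$ by $b+t$ decreases $\phi$ by $2t(r-b)-t^2$. So \eqref{eq:kkt} gives
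\begin{equation}\label{eq:sg1}
\E e^{z(r-b)}\le e^{z^2/(4\lambda)}\quad\text{for all }z\in\R .
\end{equation}
In particular $b=\E r\ge0$ and $\E(r-b)^2\le1/(2\lambda)$.

Next, $\phi(x;a,b)=2|x-a|^2-2b|x-a|+b^2$ and $|X-a-v|\ge r-\ps\xi v$. Since $b\ge0$, replacing $a$ by $a+v$ decreases $\phi$ by at least $2(2r-b)\ps\xi v-2|v|^2$. So \eqref{eq:kkt} gives
\begin{equation}\label{eq:sg2}
\E e^{(2r-b)\ps\xi z}\le e^{|z|^2/(2\lambda)}\quad\text{for all }z\in\R^d .
\end{equation}
For a unit vector $e$, we have $b|\ps\xi e|\le|(2r-b)\ps\xi e|+2|r-b|$. Chernoff bounds from \eqref{eq:sg2} and \eqref{eq:sg1} yield
\[
\PP(b|\ps\xi e|\ge t)\le2\exp(-\lambda t^2/8)+2\exp(-\lambda t^2/16).
\]
Thus $\mu_u$ is $(16/\lambda)$-regular. Varying $(a',b')$ gives the same conclusion for $\nu_u$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Upper bound.} The case of two Dirac masses is trivial. Otherwise, fix a coupling $(X,Y)$ and take $U,\tau$ from Proposition~\ref{prop:dec}. By Propositions~\ref{prop:basic}(i) and~\ref{prop:clt},
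\[
\SW_k(\mu_U,\nu_U)\le\hSW(\mu_U,\nu_U)+C\sqrt{k\tau}\quad\text{almost surely}.
\]
Since $\W^2$ is jointly convex, $\SW_k^2(\mu,\nu)\le\E\,\SW_k^2(\mu_U,\nu_U)$. Hence $\SW_k(\mu,\nu)\le g(X,Y|U)+C\sqrt{k\tau}$. Bound $g$ by its supremum over messages and take the infimum over couplings. On $\mathcal B_d$ we have $\tau\le64/R$.

\paragraph{Lower bound.} Put $\delta(v)=|Av|-|v|$. We bound the distortion of means and of standard deviations simultaneously over all measures $\pi,\pi'$. This uniformity is needed because the coupling and the message will depend on $A$.

For $j\ge1$, let
\[
K_j=\{m_\pi-m_{\pi'}:\ \KL(\pi\|\mu)+\KL(\pi'\|\nu)\le j\},
\]
a subset of the ball of radius $2$. If $\KL(\pi\|\mu)\le j$, then (A1) gives $t|\ps\zeta{m_\pi}|\le j+\log\int e^{t|\ps\zeta x|}\,d\mu(x)$ for $t>0$. For $\zeta\sim\gamma_d$, the right side has mean at most $j+\log2+t^2/2$. Optimizing in $t$, and arguing likewise for $\pi'$, we get $\E\sup_{v\in K_j}|\ps\zeta v|\le4\sqrt j$.

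Let $Z_i=\sqrt k\sup_{v\in K_{2^i}}|\delta(v)|$ for $i\ge0$. By (A3), $\E Z_i\le C2^{i/2}$. Since $Z_i$ is a $2$-Lipschitz function of $\Gamma$, its variance is at most $4$ by the Gaussian Poincar\'e inequality. Therefore $\Xi=\sup_i2^{-i}Z_i^2$ satisfies
\[
\E\,\Xi\le2\sup_i2^{-i}(\E Z_i)^2+2\sum_i2^{-i}\,\mathrm{Var}(Z_i)\le C .
\]
Choosing the smallest admissible $i$, we obtain for all $\pi,\pi'$ with finite relative entropies
\begin{equation}\label{eq:means}
k\,\delta(m_\pi-m_{\pi'})^2\le\Xi\,\big(1+2\KL(\pi\|\mu)+2\KL(\pi'\|\nu)\big).
\end{equation}

Next, let $\Xi_\mu=\log\iint\exp\{c\,k\,\delta(x-x')^2\}\,d\mu(x)\,d\mu(x')$. By (A3) and Jensen's inequality, $\E\,\Xi_\mu\le\log2$ if $c$ is small enough. The identity $2\sigma_\pi^2=\iint|x-x'|^2\,d\pi\,d\pi$, the triangle inequality in $L^2(\pi\otimes\pi)$ and (A1) give
\begin{equation}\label{eq:sds}
(\sigma_{A_\sharp\pi}-\sigma_\pi)^2\le\frac12\iint\delta(x-x')^2\,d\pi\,d\pi\le\frac{2\KL(\pi\|\mu)+\Xi_\mu}{2ck}.
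\end{equation}
The same holds for $\nu$.

Now fix $A$, and let $(X,Y)$ be a coupling of $\mu,\nu$ with $\E|AX-AY|^2=\W^2(A_\sharp\mu,A_\sharp\nu)$. Let $U$ satisfy $I(X,Y;U)\le R$, so that $\E\,\KL(\mu_U\|\mu)\le R$ and $\E\,\KL(\nu_U\|\nu)\le R$. Applying \eqref{eq:gel} conditionally on $U$ gives
\[
\W^2(A_\sharp\mu,A_\sharp\nu)\ge\E\big[\,|A(m_{\mu_U}-m_{\nu_U})|^2+(\sigma_{A_\sharp\mu_U}-\sigma_{A_\sharp\nu_U})^2\big].
\]
By \eqref{eq:means}, \eqref{eq:sds} and Minkowski's inequality,
\[
\W(A_\sharp\mu,A_\sharp\nu)\ge g(X,Y|U)-C\sqrt{R/k}\;(1+\Xi+\Xi_\mu+\Xi_\nu)^{1/2}.
\]
The error does not depend on $U$, so we may replace $g(X,Y|U)$ by its supremum, which is at least $\G_R(\mu,\nu)$. Taking the expectation in $A$ proves the first inequality of \eqref{eq:main}. The middle one is Proposition~\ref{prop:basic}(ii). \qed

\subsection{Proof of Proposition~\ref{prop:sum}}

\begin{lemma}\label{lem:self}
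Let $\mu\in\mathcal B_d$ and $\lambda>0$, and let $(X,X')$ be optimal for $\OT_\lambda(\mu,\mu)$.
\begin{enumerate}
\item[(i)] $0\le f_\mu\le4$ on the unit ball.
\item[(ii)] There is a random variable $Z$ given which $X,X'$ are i.i.d., with $I(X;Z)\le4\lambda$ and $\E|X-\E[X|Z]|^2\le\Phi_\mu(\lambda)$.
\item[(iii)] Every $V$ satisfies $\Phi_\mu(\lambda)\le\E|X-\E[X|V]|^2+I(X;V)/(2\lambda)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The kernel $e^{-\lambda|x-x'|^2}$ defines an inner product on finite measures. By \eqref{eq:pot}, the measure $e^{\lambda f_\mu}\mu$ has norm one, and its inner product with the unit vector $\delta_x$ is $e^{-\lambda f_\mu(x)}$. The Cauchy--Schwarz inequality gives $f_\mu\ge0$. Inserting this in \eqref{eq:pot} gives $f_\mu\le4$.

(ii) Let $Z=(X+X')/2+\zeta/\sqrt{8\lambda}$, with $\zeta\sim\gamma_d$ independent. The identity
\[
|x-x'|^2+4|z-(x+x')/2|^2=2|x-z|^2+2|x'-z|^2
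\]
shows that the joint density factorizes symmetrically given $Z$. Comparing the conditional law of $Z$ with $\N(0,\mathbf I_d/(8\lambda))$ gives $I(X,X';Z)\le4\lambda$. Finally, $\E|X-\E[X|Z]|^2=\frac12\E|X-X'|^2\le\Phi_\mu(\lambda)$.

(iii) Couple $X$ with a conditionally independent copy given $V$, and use the data processing inequality.
\end{proof}

We use two kinds of joint laws for $(X,T,Y,T')$. An \emph{attached} law starts from any coupling of $(X,Y)$ and draws $T$ given $X$ and $T'$ given $Y$ independently. It satisfies $I(X,Y;T,T')\le2R_0$. The \emph{glued} law starts from a coupling of $(T,T')$ that attains $\Lambda$ and draws $X$ given $T$ and $Y$ given $T'$ independently. It satisfies $I(X;T,T',Y)\le R_0$ and $I(Y;T,T',X)\le R_0$. In both cases,
\begin{equation}\label{eq:info}
\max\{I(X;T,T',Y),\ I(Y;T,T',X)\}\le R_0+I(X;Y).
\end{equation}
Write $\ell^2=\E[|M-M'|^2+(\rho-\rho')^2]$. Then $\ell\ge\Lambda$, with equality for the glued law.

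\begin{proof}[Proof of \eqref{eq:suma}]
If $V$ determines $T$, then $\sigma_{\mu_V}^2=\E[|X-M|^2\,|\,V]-|m_{\mu_V}-M|^2$, so
\[
|\sigma_{\mu_V}-\rho|\le|m_{\mu_V}-M|+\E[(|X-M|-\rho)^2\,|\,V]^{1/2}.
\]
It follows that, if $V$ determines $(T,T')$ and $I(X;V),I(Y;V)\le R$, then
\begin{equation}\label{eq:gl}
|g(X,Y|V)-\ell|\le3\eta .
\end{equation}
For an attached law, take $V=(T,T')$. The coupling is arbitrary, so $\G_{2R_0}\ge\Lambda-3\eta$.

For the glued law, let $I(X,Y;U)\le R/2$, and realize $U$ independently of $(T,T')$ given $(X,Y)$. With $V=(T,T',U)$, the chain rule gives $I(X;V),I(Y;V)\le R_0+R/2\le R$. By Proposition~\ref{prop:basic}(iii) and \eqref{eq:gl}, $\G_{R/2}\le\Lambda+3\eta$. Now apply the lower bound of Theorem~\ref{thm:main} at level $2R_0$ and its upper bound at level $R/2$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:sumb}]
Put $\eps=R_0/k+\eta$. Both $\Sk_k$ and $\Lambda^2$ are bounded, so we may assume $\eps\le1$. Let $N=X-M$ and $N'=Y-M'$.

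\emph{Step 1: the quadratic cost.} Consider an attached or glued law with $I(X;Y)\le12k$. We have
\[
|X-Y|^2=|M-M'|^2+|N|^2+|N'|^2+2\ps N{M-Y}+2\ps{N'}{M'-M}.
\]
Let $V$ consist of $T$, $T'$, $Y$ and the indicator of $\{\ps N{M-Y}\ge0\}$. By \eqref{eq:info}, $I(X;V)\le R_0+12k+\log2\le R$. Therefore
\[
\E|\ps N{M-Y}|\le2\,\E|\E[N|V]|\le2\eta .
\]
The other inner product is bounded in the same way. Also $\E||N|^2-\rho^2|\le4\eta$, and likewise for $N'$. Hence
\begin{equation}\label{eq:cost}
\E\big|\,|X-Y|^2-|M-M'|^2-\rho^2-\rho'^2\big|\le C\eta .
\end{equation}

\emph{Step 2: the potentials.} In this step take $\nu=\mu$, with the same summary on both sides. The glued law then has $\ell=0$, and \eqref{eq:cost} gives $\OT_k(\mu,\mu)\le2\,\E\rho^2+C\eps$. The optimal coupling $(X,Y)$ has $I(X;Y)\le2k$, by comparison with the product coupling. Attach summaries to it. Then \eqref{eq:cost} and the preceding bound imply
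\begin{equation}\label{eq:small}
\E|M-M'|^2+I(X;Y)/k\le C\eps .
\end{equation}
By \eqref{eq:pot}, $\iota=k\,(f_\mu(X)+f_\mu(Y)-|X-Y|^2)$ is the log-density of this coupling. Since $-p\log p\le1/e$, we have $\E|\iota|\le I(X;Y)+1$. Put $h=f_\mu(X)-\rho^2$ and $h'=f_\mu(Y)-\rho'^2$. By \eqref{eq:cost}, \eqref{eq:small} and $R_0\ge1$, we get $\E|h+h'|\le C\eps$.

By Lemma~\ref{lem:self}(ii), $h$ and $h'$ are conditionally i.i.d. With $\chi_t(u)=\mathrm{sign}(u)\mathbf 1\{|u|>t\}$, the identity $|u+v|-|u-v|=2\int_0^\infty\chi_t(u)\chi_t(v)\,dt$ then shows that $\E|h-h'|\le\E|h+h'|$. Thus $\E|h|\le C\eps$. Since $(\sqrt{f_\mu(X)}-\rho)^2\le|h|$,
\begin{equation}\label{eq:rad}
\E\big|\sqrt{f_\mu(X)}-\rho\big|\le C\sqrt\eps .
\end{equation}
This inequality involves only the law of $(X,T)$. The same argument applies to $\nu$ and $T'$.

\emph{Step 3: conclusion.} The cost $\kappa(x,y)=|x-y|^2-2\sqrt{f_\mu(x)f_\nu(y)}$ takes values in $[-8,4]$. A coupling with $I(X;Y)>12k$ is therefore worse than the product coupling in \eqref{eq:S}, and can be discarded. For every other attached law, and for the glued law, \eqref{eq:cost} and \eqref{eq:rad} give $|\E\kappa(X,Y)-\ell^2|\le C\sqrt\eps$. Attached laws yield $\Sk_k\ge\Lambda^2-C\sqrt\eps$, and the glued law yields $\Sk_k\le\Lambda^2+C\sqrt\eps+R_0/k$.
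\end{proof}

\subsection{Proof of Theorem~\ref{thm:sink}}

Put $t=L^{-1/3}$, $R_0=4tk+\log(2k+1)$ and $R=14k/t$. If $R_0>k$, the bracket in \eqref{eq:sink} is bounded below by a universal constant and the claim is trivial. Assume $R_0\le k$.

Take $Z$ from Lemma~\ref{lem:self}(ii) with $\lambda=tk$. Let $M=\E[X|Z]$, let $\rho$ be $|X-M|$ rounded down to a multiple of $1/k$, and let $T=(Z,\rho)$. The radius takes at most $2k+1$ values, so $I(X;T)\le R_0$. Suppose that $V$ determines $T$ and $I(X;V)\le R$. By orthogonality and Lemma~\ref{lem:self}(iii) with $\lambda=kL$,
\[
\E|\E[X|V]-M|^2=\E|X-M|^2-\E|X-\E[X|V]|^2\le\Phi_\mu(tk)-\Phi_\mu(kL)+7t^2 .
\]
Since $tk\ge k/L$, we obtain $\eta_R(T)^2\le k^{-2}+\Delta_\mu(k,L)+7t^2$. Construct $T'$ in the same way. As $\SW_k$ and $\Lambda$ are bounded, \eqref{eq:suma} and \eqref{eq:sumb} give \eqref{eq:sink}.

For the last claim, choose $L=2^p$ with an integer $p\le C\log(1/\eps)$ such that the first term of \eqref{eq:sink} contributes at most $\eps/4$. The second term contributes more than $\eps/4$ for at most $C\log(1/\eps)$ powers of two. Since $\Phi_\mu$ is monotone with values in $[0,1]$, telescoping gives $\sum_j\Delta_\mu(2^j,2^p)\le2p$. So the third term contributes more than $\eps/4$ for at most $Cp\,\eps^{-4}$ values of $j$, and the same holds for the fourth. \qed

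\subsection{Proof of Theorem~\ref{thm:erg}}

Fix $\mathcal F\in\{\mathcal K,\Pi\}$ and $\eps>0$, and let $N_t=X_t-M_t$. In each case we construct sequences $M^*_t$ and $N^*_t$ that are within $3\eps$ of $M_t$ and $N_t$ in $L^2$, for every $t$. They will be bounded by a constant $B$ that depends on $\eps$ and on the sequence. The sequence $N^*$ will consist of the shifts of one function, and $M^*_{1:d}$ will take finitely many values.

We summarize $X^*=(M^*_{1:d}+N^*_{1:d})/\sqrt d$ by
\[
T=M^*_{1:d},\qquad M=T/\sqrt d,\qquad\rho=\big(\E(N_0^*)^2\big)^{1/2}.
\]
Write $\bar N=N^*_{1:d}/\sqrt d$. By the ergodic theorem, $\E(|\bar N|-\rho)^2\to0$. If $V$ determines $T$ and $I(X^*;V)\le R$, then $I(\bar N;V)\le I(X^*,T;V)\le R+H(T)$. Hence, as $d\to\infty$,
\begin{equation}\label{eq:def}
\eta_R(T)^2\le o(1)+\sup\big\{\E|\E[\bar N|V]|^2:\ I(\bar N;V)\le R+H(T)\big\}.
\end{equation}
Do the same for $(Y_t)$. These replacements change $\SW_k$ by at most $C\eps$, and the distance $\Lambda$ between the summaries is within $C\eps+o(1)$ of $\Lambda_{\mathcal F}$. Rescale to the unit ball and apply \eqref{eq:suma} with $R_0=1+H(T)+H(T')$. Whenever $R_0\le k\le R/14$, this gives
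\begin{equation}\label{eq:red}
|\SW_k(\mu_d,\nu_d)-\Lambda_{\mathcal F}|\le C\eps+o(1)+CB\big(\sqrt{R_0/k}+\sqrt{k/R}\big)+C\eta_R(T)+C\eta_R(T').
\end{equation}

\paragraph{The Pinsker limit.} Let $M_0^*$ be a finite-valued $\Pi$-measurable function within $\eps$ of $M_0$, and let $M_t^*$ be its shifts. By (A4), $H(T)=o(d)$.

Let $h_0$ be a finite-valued function within $\eps$ of $N_0$, and put $\mathcal G_t=\sigma(h_u:u\le t)$. We have $\E[N_0|\Pi]=0$ and $\bigcap_\ell\mathcal G_{-\ell}\subset\Pi$. By reverse martingale convergence, there is an integer $\ell\ge1$ with $\|\E[h_0|\mathcal G_{-\ell}]\|_2\le2\eps$. Put $N_t^*=h_t-\E[h_t|\mathcal G_{t-\ell}]$. Along each residue class modulo $\ell$, this is a bounded martingale difference sequence. H\"older's inequality over the classes and the Azuma--Hoeffding bound give
\[
\E e^{\ps w{\bar N}}\le\exp\{\ell B^2|w|^2/(2d)\}.
\]
By (A1) and \eqref{eq:def}, $\eta_R(T)^2\le o(1)+2\ell B^2R/d$. Take $k=\lceil\alpha d\rceil$ and $R=14\sqrt\alpha\,d$ in \eqref{eq:red}, with $\alpha<1$. The upper limit in $d$ is at most $C\eps+C'\alpha^{1/4}$, where $C'$ does not depend on $\alpha$. Letting $\alpha\to0$ and then $\eps\to0$ proves \eqref{eq:pin}.

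\paragraph{The Kronecker limit.} By (A4), $M_t$ is within $\eps$ of a finite sum $\mathrm{Re}\sum_jc_jz_j^t\varphi_j$, where $|z_j|=1$ and the $\varphi_j$ are eigenfunctions of modulus one. Round each $\varphi_j$ to a sufficiently fine finite set, and call the resulting sum $M_t^*$. Then $H(T)$ is bounded in $d$.

Let $h_0$ be bounded and within $\eps$ of $N_0$, and put $N_0^*=h_0-\E[h_0|\mathcal K]$. Let $q_d$ be the inner product of two independent copies of $\bar N$. It is bounded by $B^2$, and by (A4),
\[
\E q_d^2=d^{-2}\sum_{1\le t,u\le d}(\E N_t^*N_u^*)^2\to0 .
\]
Given $V$, let $\bar N'$ be a conditionally independent copy of $\bar N$. Then $I(\bar N;\bar N')\le I(\bar N;V)$, so (A1) gives, for every $z>0$,
\[
\E|\E[\bar N|V]|^2=\E\ps{\bar N}{\bar N'}\le z^{-1}\big(I(\bar N;V)+\log\E e^{zq_d}\big).
\]
The logarithm tends to zero and $z$ is arbitrary. By \eqref{eq:def}, $\eta_R(T)\to0$ for each fixed $R$. In \eqref{eq:red}, let $d\to\infty$, $R\to\infty$, $k\to\infty$ and $\eps\to0$, in this order. This proves \eqref{eq:kron}.

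\paragraph{The criterion.} Let $(Y_t)$ be i.i.d.\ Gaussian with the mean and variance of $X_0$. Then $\nu_d=\N_{\mu_d}$, and the Pinsker field of $(Y_t)$ is trivial. By \eqref{eq:Lam}, $\Lambda_\Pi=0$ if and only if $\E[X_0|\Pi]$ is constant. In that case, \eqref{eq:pin} and monotonicity in $k$ give $\SW_{k_d}(\mu_d,\N_{\mu_d})\to0$ for every $k_d=o(d)$. Otherwise, a diagonal argument in \eqref{eq:pin} gives a sequence $k_d=o(d)$ along which the distance tends to $\Lambda_\Pi>0$. The last assertion follows from the triangle inequality and Proposition~\ref{prop:basic}(i). \qed

\subsection{Proof of Proposition~\ref{prop:ex}}

Take $k$ large enough that $\log n\le k$. All limits below are as $d\to\infty$.

The inner product of two independent samples from $\mu$ converges in law to a variable equal to $1/2$ with probability $1/n$ and to $0$ otherwise. For $\nu$ it converges to $0$. Apply \eqref{eq:second} to both measures, let $d\to\infty$, and then let $\beta\to1$. With Proposition~\ref{prop:basic}(ii), this gives
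\begin{equation}\label{eq:exsw}
\limsup\SW_k(\mu,\nu)\le2\big(2\log(1+2^k/n)/k\big)^{1/2}\le(8\cdot0.8^k/k)^{1/2}.
\end{equation}

Given any coupling $(X,Y)$, let $U$ equal $J$ with probability $R/k$ and be blank otherwise, according to an independent coin. Then $I(X,Y;U)\le R$. Since $Y$ has covariance $\mathbf I_d/d$ and each value of $J$ has probability $1/n$, we have $|\E[Y|J]|^2\le n/d$. On the other hand $|\E[X|J]|^2=1/2$. Hence $\liminf\G_R\ge\sqrt{R/(2k)}$. Together with \eqref{eq:exsw}, this proves the first claim for large $k$.

Each of $\mu,\nu$ is invariant under a group of isometries acting transitively on its support. So the potentials are constant there, and $\Sk_k=\OT_k(\mu,\nu)-2\sqrt{\Phi_\mu(k)\Phi_\nu(k)}$. We have $\Phi_\nu(k)\le1$. Coupling two samples of $\mu$ through their label gives $2\Phi_\mu(k)\le1+k^{-1}\log n$. Since $\E e^{\ps wY}\le e^{|w|^2/(2d)}$, (A1) gives $\E\ps XY\le\sqrt{2I(X;Y)/d}$ for every coupling, whence $\OT_k(\mu,\nu)\ge2-2k/d$. Therefore
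\[
\liminf\Sk_k\ge2-\sqrt{2+2k^{-1}\log n}.
\]
As $k\to\infty$, the right side tends to $2-\sqrt{2+2\log2.5}>0.042$. With \eqref{eq:exsw}, this proves the second claim. \qed

\end{document}
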